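# The likelihood ratio test of an arbitrary Gaussian graphical model in the large-dimensional case: asymptotic normality and the boundary of Wilks' theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the likelihood ratio statistic $D$ for testing that $k$ specified partial correlations of a $p$-variate normal population are zero, against the unrestricted alternative. The sample size is $n+1$, and $p/n$ is bounded away from one. The graph need not be sparse or decomposable, and the covariance matrix is any member of the null model. We prove that $D$, standardized by its conditional mean and standard deviation given the maximum likelihood estimator, is within $O(k^{-1/2}+n^{-1/2})$ of the normal law in total variation. We then show that $(n-p)D/n$ is approximately $\chi^2_k$ if $\sqrt k\min(k,p)/n\to0$, and that this condition is necessary when the $k$ pairs share a variable. Finally, provided that $\min(k,p)=o(n)$, the uncorrected $\chi^2_k$ approximation is valid if and only if $p\sqrt k/n\to0$. This boundary is the same for every sequence of graphs and covariance matrices.

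*AMS 2000 Subject Classification*: primary 62H15; secondary 62H22, 60F05

*Key Words and Phrases*: Covariance selection, High-dimensional asymptotics, Information criteria, Log-concave distributions, Non-decomposable graphs, Wilks' theorem.

*Abbreviated title*: Likelihood Ratio Test of an Arbitrary Graphical Model

# 1. Introduction

Let $\mathbf S$ be the sample covariance matrix of $n+1$ independent observations from $\mathrm N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is nonsingular. Write $\boldsymbol\omega$ for the set of all pairs of variables. A subset $J\subset\boldsymbol\omega$ is a graph, and it defines the covariance selection model of Dempster (1972),

$$M_J:\quad(\boldsymbol\Sigma^{-1})_{ij}=0\quad\text{for all }(i,j)\in\boldsymbol\omega\setminus J.$$

We put $k=|\boldsymbol\omega\setminus J|\ge1$. Let $\widehat{\boldsymbol\Sigma}_J$ maximize the Wishart likelihood under $M_J$. The likelihood ratio statistic against the full model is

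$$D=n\{\log\det\widehat{\boldsymbol\Sigma}_J-\log\det\mathbf S\}.\tag{1.1}$$

It also determines the information criteria. If the penalty per parameter is $d$, then

$$\mathrm{GIC}_{J,d}-\mathrm{GIC}_{\boldsymbol\omega,d}=D-dk.\tag{1.2}$$

Yamada, Sakurai and Fujikoshi [19] studied the knock-one-out (KOO) method, which uses (1.2) only for $k=1$. They found the exact distribution in that case. Assuming that the nonzero partial correlations are bounded away from zero, they proved consistency for $p/n\to c\in(0,1)$ with a penalty containing the factor $n/(n-p)$. Their work leads to two questions. What is the distribution of (1.2) for the other candidate models, when the graph is arbitrary and $p$ is comparable with $n$? And is $n/(n-p)$ still the right factor?

Earlier answers depend on special structure. For decomposable graphs, the likelihood ratio is a power of a product of independent beta variables; see Porteous (1989), Eriksen (1996) and Lauritzen (1996). For independence of blocks of variables, Jiang and Yang (2013) and Qi et al. (2019) proved high-dimensional central limit theorems, and He et al. (2021) located the failure of the chi-square approximation. The general theory of Portnoy (1988) for exponential families requires far fewer parameters than observations, whereas $M_J$ may have of order $n^2$ parameters. Sur et al. (2019) obtained a rescaled chi-square limit in the proportional regime for logistic regression with Gaussian covariates.

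For a general non-decomposable graph, $\widehat{\boldsymbol\Sigma}_J$ has no closed form and the null distribution of $D$ depends on $\boldsymbol\Sigma$. To our knowledge, no limit theorem covering such graphs is available when $p$ is proportional to $n$.

In this paper we treat all graphs under the following two assumptions.

A1: $n\to\infty$ and $p\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$.

A2: $\boldsymbol\Sigma$ belongs to $M_J$.

The dimension, the graph and $\boldsymbol\Sigma$ may vary freely with $n$. There is no condition on degrees, eigenvalues or the sizes of the partial correlations.

We begin by conditioning on the sufficient statistic. This step is classical, and it underlies the directional tests of Davison et al. (2014). The main new step is to show that the conditional distribution, after a change of coordinates determined by its mean, is exponentially close to a uniformly log-concave distribution. The constants do not depend on the graph or the data. Stein's method can then be applied.

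Section 2 gives the conditional distribution and states the main results. Section 3 contains examples and consequences for information criteria, and Section 4 concludes. The proofs are in the Appendix.

# 2. Likelihood ratio statistic

## 2.1. Explicit form of the conditional distribution

Suppose that $n\ge p+2$, and put $m=(n-p-1)/2$. The density of $\mathbf S$ is proportional to

$$(\det\mathbf S)^m\exp\{-(n/2)\operatorname{tr}\boldsymbol\Sigma^{-1}\mathbf S\}.$$

Under A2 the exponential factor involves only the entries of $\mathbf S$ on the diagonal and on $J$. Let $\mathcal F$ be the set of positive definite matrices that agree with $\mathbf S$ in these entries. It is a bounded convex set of dimension $k$.

By Dempster (1972), $\widehat{\boldsymbol\Sigma}_J$ is the unique maximizer of the determinant on $\mathcal F$. Conditioning on $\widehat{\boldsymbol\Sigma}_J$ is therefore the same as conditioning on $\mathcal F$. Given $\widehat{\boldsymbol\Sigma}_J$, the matrix $\mathbf S$ has density proportional to $(\det\mathbf S)^m$ on $\mathcal F$, and

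$$D=nV(\mathbf S),\qquad V(\mathbf B)=\max_{\mathcal F}\log\det-\log\det\mathbf B.\tag{2.1}$$

The conditional mean and variance of $D$ are

$$\mu_J=-n\Psi'(m),\qquad\sigma_J^2=n^2\Psi''(m),\qquad\Psi(u)=\log\int_{\mathcal F}e^{-uV(\mathbf B)}\,d\mathbf B.\tag{2.2}$$

They are functions of $n$, $J$ and $\widehat{\boldsymbol\Sigma}_J$, and involve no unknown parameter.

Since $V$ is convex, Lemma A1 in the Appendix gives a finite-sample bound for every graph:

$$\Pr\left(\frac{n-p-1}{n}D>x\right)\le\Pr(\chi^2_{2k}>x)\qquad(x>0).\tag{2.3}$$

## 2.2. High-dimensional null distributions

Our main result is a normal approximation that is uniform over graphs and covariance matrices. We write $d_{\rm TV}$ for total variation distance.

**Theorem 2.1.** *For each $\varepsilon>0$ there are constants $C$ and $n_0$, depending only on $\varepsilon$, with the following property. If $n\ge n_0$, $p\le(1-\varepsilon)n$ and* A2 *holds, then almost surely*

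$$C^{-1}k\le\mu_J\le Ck,\qquad C^{-1}k\le\sigma_J^2\le Ck,$$

*and*

$$d_{\rm TV}\left(\mathcal L\Big(\frac{D-\mu_J}{\sigma_J}\,\Big|\,\widehat{\boldsymbol\Sigma}_J\Big),\ \mathrm N(0,1)\right)\le C\left(\frac1{\sqrt k}+\frac1{\sqrt n}\right).$$

The same bound holds unconditionally, by averaging. Thus $(D-\mu_J)/\sigma_J$ is asymptotically standard normal under A1 and A2 whenever $k\to\infty$.

Next we consider approximations that do not require (2.2). We write $Y\simeq\chi_k^2$ if

$$\sup_x|\Pr(Y\le x)-\Pr(\chi^2_k\le x)|\to0.$$

Here $k$ may be bounded or may diverge.

**Theorem 2.2.** *Assume* A1 *and* A2*. If $\sqrt k\,\min(k,p)/n\to0$, then*

$$\frac{n-p}{n}D\simeq\chi^2_k.$$

*If the $k$ pairs outside $J$ have a variable in common, this condition is also necessary.*

When $p/n\to c\in(0,1)$, the condition is $k=o(n^{2/3})$. The factor used in [19] for a single pair is thus correct for any pattern of $o(n^{2/3})$ pairs, and the exponent $2/3$ cannot be increased.

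The last theorem determines when no correction is needed.

**Theorem 2.3.** *Assume* A1*,* A2 *and $\min(k,p)=o(n)$. Then*

$$D\simeq\chi^2_k\quad\Longleftrightarrow\quad\frac{p\sqrt k}{n}\to0.$$

*Moreover, under the assumptions of Theorem 2.1 alone,*

$$\mu_J\ge k\left\{1+\frac p{3n}-\frac Cn-C\Big(\frac pn\Big)^{5/4}\right\}.\tag{2.4}$$

The necessity in Theorem 2.3 holds for each sequence of graphs and covariance matrices, not only for the least favorable one.

# 3. Examples and Information Criteria

First suppose that all $k$ missing pairs contain the first variable. Then $\det\mathbf B$ is a concave quadratic function of the free entries. After an affine change of variables, $e^{-V}=1-|\boldsymbol x|^2$ on the unit ball of $\mathbb R^k$. Hence

$$e^{-D/n}\sim\mathrm{Beta}(m+1,k/2),\qquad\mu_J=n\{\psi(m+1+k/2)-\psi(m+1)\},\tag{3.1}$$

where $\psi$ is the digamma function. For $k=1$ this is the null distribution found in [19].

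For the empty graph, the classical Bartlett factor is $1+(2p+5)/(6n)$. So the coefficient $1/3$ in (2.4) is best possible. In this sense, as $p\to\infty$ with $p/n\to0$, complete independence has asymptotically the smallest Bartlett correction of all graphs.

Theorem 2.3 applies equally to non-decomposable graphs. Let $p=o(n)$. For cycles, lattices and all other graphs of bounded degree, Wilks' approximation holds if and only if $p^2/n\to0$. For the complement of a perfect matching, it holds if and only if $p^{3/2}/n\to0$.

Now consider (1.2) for a given sequence of correct models with $k\to\infty$. By (2.3), the criterion prefers $J$ to the full model with probability tending to one if $d\ge(2+\delta)n/(n-p-1)$ for a fixed $\delta>0$.

If in addition $p/n\to c<1$ and $k=o(n)$, Lemma A5 gives $D/k\to1/(1-c)$ in probability. In that range AIC asymptotically prefers the correct model to the full model when $c<1/2$, and prefers the full model when $c>1/2$, whatever the graph.

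# 4. Discussion and conclusions

We have obtained the null distribution of the likelihood ratio statistic for an arbitrary Gaussian graphical model when $p/n$ stays below one. The proofs use only that $\mathcal F$ is a bounded affine section of the positive definite cone. The theorems therefore hold for any model in which $\boldsymbol\Sigma^{-1}$ is restricted to a linear subspace of codimension $k$, apart from the graph-specific last sentence of Theorem 2.2. This includes graphical models with equality constraints on the entries of $\boldsymbol\Sigma^{-1}$.

The results have some limits. The constants (2.2) are moments of a known log-concave distribution, but we give no general closed form for them. The equivalence in Theorem 2.3 is not proved when both $p$ and $k$ are at least of order $n$, although Theorem 2.1 covers that case. Distributions under alternatives, and tests between two non-saturated models, are not treated.

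# A Proofs of Theorems 2.1–2.3

Section A.1 reduces the problem to a uniformly log-concave distribution. Section A.2 proves the normal approximation. Section A.3 expands the first two moments, and Sections A.4 and A.5 deduce the chi-square results.

Throughout, $c$ and $C$ are positive constants depending only on $\varepsilon$, and $n$ is large. Thus $m\asymp n$, $p\le Cm$ and $k\le Cm^2$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

We fix $\mathcal F$ and let $\mathbf B$ have density proportional to $(\det\mathbf B)^m$ on it. All bounds are uniform in $\mathcal F$. A congruence $\mathbf B\mapsto\mathbf M\mathbf B\mathbf M'$ preserves the form of the density and the value of $V$. We may therefore assume that

$$\mathrm E\,\mathbf B=\mathbf I.$$

Then $\mathbf Z=\mathbf B-\mathbf I$ lies in a $k$-dimensional linear space $\mathcal A$ of symmetric matrices. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Note that $V(\mathbf B)=V(\mathbf I)-\log\det\mathbf B$ and $V(\mathbf I)\ge0$.

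## A.1. Preliminary results

We use three published facts.

**(F1)** For a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U>0$,
$$\operatorname{Var}g\le\mathrm E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$$
(Brascamp and Lieb, 1976). If $\nabla^2U\ge\alpha\mathbf I$ on $\mathbb R^k$, this gives the Poincaré inequality $\operatorname{Var}g\le\alpha^{-1}\mathrm E|\nabla g|^2$. In that case every 1-Lipschitz $g$ also satisfies $\Pr(|g-\mathrm Eg|>u)\le2e^{-\alpha u^2/2}$ (Bakry et al., 2014).

**(F2)** If $G$ is log-concave and integrable on $(0,\infty)$, then $\Gamma(s)^{-1}\int_0^\infty u^{s-1}G(u)\,du$ is log-concave in $s>0$ (Borell, 1973).

**(F3)** If $\boldsymbol x$ has density proportional to $e^{-U}$ on $\mathbb R^k$, it can be coupled with a standard normal vector $\boldsymbol x_0$ so that
$$\mathrm E|\boldsymbol x-\boldsymbol x_0|^2\le\mathrm E|\nabla U(\boldsymbol x)-\boldsymbol x|^2.$$
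This combines the Gaussian transportation and logarithmic Sobolev inequalities (Bakry et al., 2014).

The first lemma is a known type of bound for log-concave densities; compare Fradelizi et al. (2016).

**Lemma A1.** *Let $U$ be smooth and strictly convex on an open convex subset of $\mathbb R^k$, and tend to infinity at its boundary and at infinity. Under the density proportional to $e^{-U}$, the variable $U-\min U$ is stochastically smaller than $\chi^2_{2k}/2$.*

**Proof of Lemma A1**: Take polar coordinates at the minimizer and condition on the direction. Let $r(u)$ be the radius at which $U-\min U=u$. This function is concave and increasing, with $r(0)=0$.

The conditional density of $U-\min U$ is proportional to $r(u)^{k-1}r'(u)e^{-u}$. Its ratio to $u^{k-1}e^{-u}$ is nonincreasing, which proves the claim. □

Taking $U=mV$ gives (2.3). The next lemma is the key step.

**Lemma A2.** *There is $K=K(\varepsilon)\ge1$ such that, with probability at least $1-2e^{-m}$, all eigenvalues of $\mathbf B$ lie in $[1/K,K]$.*

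**Proof of Lemma A2**: Fix a unit vector $\boldsymbol v$, and let $y$ be either $\boldsymbol v'\mathbf B\boldsymbol v$ or $1/(\boldsymbol v'\mathbf B^{-1}\boldsymbol v)$. Both are concave in $\mathbf B$. The ratio $(\det\mathbf B)/y$ is the determinant of a Schur complement in the first case, and of the compression of $\mathbf B$ to $\boldsymbol v^\perp$ in the second. It is log-concave in both cases.

By Prékopa's theorem,

$$G(u)=\int_{\{y>u\}}\{(\det\mathbf B)/y\}^m\,d\mathbf B$$

is log-concave in $u$. For $t>-m$, the moment $\mathrm E y^t$ is a fixed multiple of $(m+t)\int_0^\infty u^{m+t-1}G(u)\,du$. By (F2), the function $\mathrm Ey^t/\Gamma(m+1+t)$ is therefore log-concave in $t$.

Extrapolate from $t=0,1$ in the first case and from $t=0,-1$ in the second. With $\mathbf N=\mathrm E\,\mathbf B^{-1}$, we obtain for integers $1\le t\le m/2$

$$\begin{aligned}
\mathrm E(\boldsymbol v'\mathbf B\boldsymbol v)^t&\le\prod_{j=0}^{t-1}\frac{m+1+j}{m+1}\le2^t,\\
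\mathrm E(\boldsymbol v'\mathbf B^{-1}\boldsymbol v)^t&\le(\boldsymbol v'\mathbf N\boldsymbol v)^t\prod_{j=0}^{t-1}\frac m{m-j}\le(2\boldsymbol v'\mathbf N\boldsymbol v)^t.
\end{aligned}\tag{A.1}$$

We next bound $\Lambda=\|\mathbf N\|_{\rm op}$. The density vanishes on the boundary of $\mathcal F$. Applying the divergence theorem to the vector field $\mathbf Z$ gives $k+m\,\mathrm E\operatorname{tr}\mathbf B^{-1}\mathbf Z=0$. Hence

$$\operatorname{tr}\mathbf N=p+k/m\le Cm.$$

The Hessian of $mV$ is the quadratic form $\mathbf A\mapsto m\|\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}\|^2$ on $\mathcal A$. The linear form $\mathbf A\mapsto\boldsymbol a'\mathbf A\boldsymbol b$ has squared dual norm at most $(\boldsymbol a'\mathbf B\boldsymbol a)(\boldsymbol b'\mathbf B\boldsymbol b)/m$.

Now let $\boldsymbol v$ be a leading eigenvector of $\mathbf N$. Apply (F1) to each coordinate of $\mathbf B\boldsymbol v$ and of $\mathbf B^{-1}\boldsymbol v$, and use (A.1) with $t=2$. This gives

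$$\begin{aligned}
\mathrm E|(\mathbf B-\mathbf I)\boldsymbol v|^2&\le m^{-1}\mathrm E(\boldsymbol v'\mathbf B\boldsymbol v\operatorname{tr}\mathbf B)\le4p/m,\\
\mathrm E|(\mathbf B^{-1}-\mathbf N)\boldsymbol v|^2&\le m^{-1}\mathrm E(\boldsymbol v'\mathbf B^{-1}\boldsymbol v\operatorname{tr}\mathbf B^{-1})\le4\Lambda(\operatorname{tr}\mathbf N)/m.
\end{aligned}$$

On the other hand,

$$\mathrm E\,\boldsymbol v'(\mathbf B-\mathbf I)(\mathbf B^{-1}-\mathbf N)\boldsymbol v=1-\Lambda.$$

The Cauchy–Schwarz inequality yields $\Lambda-1\le C\sqrt\Lambda$. Thus $\Lambda\le C$.

Finally, take a $1/4$-net of the unit sphere with at most $9^p$ points. The operator norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on the net. By (A.1) with $t=\lfloor m/2\rfloor$, each of the events $\|\mathbf B\|_{\rm op}>K$ and $\|\mathbf B^{-1}\|_{\rm op}>K$ has probability at most $9^p(C/K)^t$. This is at most $e^{-m}$ for a suitable $K$. □

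Choose a smooth function $\varphi$ on $\mathbb R$ that equals $-\log$ on $[1/(2K),2K]$, has $\varphi''>0$ everywhere, and has $\varphi''$ constant outside a compact set. Put

$$U(\mathbf Z)=m\operatorname{tr}\varphi(\mathbf I+\mathbf Z)\qquad(\mathbf Z\in\mathcal A).$$

Let $\nu$ be the probability measure on $\mathcal A$ with density proportional to $e^{-U}$.

In the coordinates $\boldsymbol x=\sqrt m\,\mathbf Z$, there are positive constants $\alpha,\beta$ depending only on $\varepsilon$ such that

$$\alpha\mathbf I\le\nabla^2U\le\beta\mathbf I,\qquad\|\nabla^3U\|_{\rm op}\le Cm^{-1/2},\qquad\|\nabla^2U-\mathbf I\|_{\rm op}\le C\|\mathbf Z\|_{\rm op}.\tag{A.2}$$

To see this, work in an eigenbasis of $\mathbf I+\mathbf Z$. The second and third derivatives of the trace in the direction $\mathbf A=(a_{ij})$ are

$$\sum_{i,j}g^{[1]}_{ij}a_{ij}^2\qquad\text{and}\qquad2\sum_{i,j,l}g^{[2]}_{ijl}a_{ij}a_{jl}a_{li},$$

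where $g^{[1]}$ and $g^{[2]}$ are the divided differences of $g=\varphi'$ at the eigenvalues. Then (A.2) follows from $\sum|a_{ij}a_{jl}a_{li}|\le\|\mathbf A\|^3$, the boundedness of $\varphi'''$, and $\varphi''(1)=1$.

**Lemma A3.** *The law of $mV$ is within $Ce^{-m}$ in total variation of the law of $U+mV(\mathbf I)$ under $\nu$. Their means and variances differ by $O(e^{-m/3})$. Also, $\|\mathrm E_\nu\mathbf Z\|=O(e^{-m/3})$.*

**Proof of Lemma A3**: For $j=1,2$, let $\mathcal K_j\subset\mathcal A$ be the set on which the eigenvalues of $\mathbf I+\mathbf Z$ lie in $[1/(jK),jK]$. On $\mathcal K_2$ the two densities are proportional, and $mV=U+mV(\mathbf I)$. By Lemma A2,

$$\nu(\mathcal K_2\setminus\mathcal K_1)\le4e^{-m}\nu(\mathcal K_1).$$

The function $g=\{1-2K\operatorname{dist}(\mathbf Z,\mathcal K_1)\}_+$ equals one on $\mathcal K_1$ and zero outside $\mathcal K_2$. The Poincaré inequality gives

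$$\nu(\mathcal K_1)\,\nu(\mathcal K_2^c)\le\operatorname{Var}_\nu g\le\frac{4K^2}{\alpha m}\,\nu(\mathcal K_2\setminus\mathcal K_1).$$

Hence $\nu(\mathcal K_2^c)\le Ce^{-m}$. The two versions of $\mathbf Z$ can therefore be coupled so that they coincide and lie in $\mathcal K_2$, except with probability $Ce^{-m}$.

By Lemma A1, the $L^4$ norms of $mV$ and of $U-\mathrm E_\nu U$ are $O(k)$. Since $mV$ and $U+mV(\mathbf I)$ agree with probability more than $1/2$, the mean of the latter is also $O(k)$. The Cauchy–Schwarz inequality on the exceptional event now compares their first two moments.

The same argument applies to the mean of $\mathbf Z$. Under the original law, $\|\mathbf Z\|\le\operatorname{tr}\mathbf B+\sqrt p$ has $L^2$ norm $O(p)$ by (A.1). Under $\nu$, we have $\mathrm E_\nu\|\mathbf Z-\mathrm E_\nu\mathbf Z\|^2\le k/(\alpha m)$. □

## A.2. Proof of Theorem 2.1

The following lemma uses the method of second order Poincaré inequalities of Chatterjee (2009), together with the semigroup representation of a covariance.

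**Lemma A4.** *Let $U$ be smooth on $\mathbb R^k$, with $\alpha\mathbf I\le\nabla^2U\le\beta\mathbf I$ and $\|\nabla^3U\|_{\rm op}\le\eta$. Under the density proportional to $e^{-U}$, we have $\operatorname{Var}U\asymp k$ and*

$$d_{\rm TV}\left(\frac{U-\mathrm EU}{\sqrt{\operatorname{Var}U}},\ \mathrm N(0,1)\right)\le C(k^{-1/2}+\eta).$$

*The constants depend only on $\alpha$ and $\beta$.*

**Proof of Lemma A4**: Integration by parts gives $\mathrm E|\nabla U|^2=\mathrm E\Delta U\le\beta k$. Applying the Poincaré inequality to $U$ and to $|\nabla U|^2$, we get

$$\operatorname{Var}U\le Ck,\qquad\mathrm E|\nabla U|^4\le Ck^2.$$

Put $\tilde{\boldsymbol x}=\boldsymbol x-\mathrm E\boldsymbol x$ and $\zeta=\langle\nabla U,\tilde{\boldsymbol x}\rangle-k$. Integration by parts gives $\mathrm E(\zeta g)=\mathrm E\langle\tilde{\boldsymbol x},\nabla g\rangle$. Taking $g=1$, $U$ and $\zeta$ in turn,

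$$\mathrm E\zeta=0,\qquad\mathrm E(\zeta U)=k,\qquad\mathrm E\zeta^2=k+\mathrm E\langle\nabla^2U\,\tilde{\boldsymbol x},\tilde{\boldsymbol x}\rangle\le(1+\beta/\alpha)k.\tag{A.3}$$

Thus $\operatorname{Var}U\ge k/(1+\beta/\alpha)$.

Let $X_t^{\boldsymbol x}$ solve $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ from $\boldsymbol x$, using the same Brownian motion for all starting points. Write $P_t$ for its semigroup and $\mathbf Q_t^{\boldsymbol x}$ for its Jacobian in $\boldsymbol x$. Since $\dot{\mathbf Q}_t=-\nabla^2U(X_t)\mathbf Q_t$, we have

$$\|\mathbf Q_t^{\boldsymbol x}\|_{\rm op}\le e^{-\alpha t},\qquad|X_t^{\boldsymbol x}-X_t^{\boldsymbol y}|\le e^{-\alpha t}|\boldsymbol x-\boldsymbol y|.$$

Variation of constants then gives

$$\|\mathbf Q_t^{\boldsymbol x}-\mathbf Q_t^{\boldsymbol y}\|_{\rm op}\le\eta|\boldsymbol x-\boldsymbol y|\int_0^te^{-\alpha(t-s)}e^{-2\alpha s}\,ds\le\frac\eta\alpha e^{-\alpha t}|\boldsymbol x-\boldsymbol y|.$$

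Define

$$\boldsymbol w(\boldsymbol x)=\int_0^\infty\nabla P_tU(\boldsymbol x)\,dt=\int_0^\infty\mathrm E\{(\mathbf Q_t^{\boldsymbol x})'\nabla U(X_t^{\boldsymbol x})\}\,dt,\qquad\rho=\int_0^\infty e^{-\alpha t}P_t|\nabla U|\,dt.$$

The preceding bounds show that $|\boldsymbol w|\le\rho$, and that $\boldsymbol w$ is locally Lipschitz with $\|\nabla\boldsymbol w\|_{\rm op}\le C(1+\eta\rho)$. Since $P_t$ is a contraction on $L^4$, we have $\mathrm E\rho^4\le Ck^2$.

Put $T=\langle\nabla U,\boldsymbol w\rangle$. Then

$$|\nabla T|\le\beta\rho+C|\nabla U|(1+\eta\rho),$$

and the Poincaré inequality gives $\operatorname{Var}T\le C(k+\eta^2k^2)$.

For Lipschitz $g$, the semigroup representation of the covariance is

$$\operatorname{Cov}\{U,g(U)\}=\int_0^\infty\mathrm E\langle\nabla g(U),\nabla P_tU\rangle\,dt=\mathrm E\{g'(U)T\}.$$

In particular $\mathrm ET=\operatorname{Var}U$. The solution of the normal Stein equation for an indicator function has derivative bounded by 2. The total variation distance is therefore at most $2\sqrt{\operatorname{Var}T}/\operatorname{Var}U$, which proves the lemma. □

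By (A.2), Lemma A4 applies to $\nu$ with $\eta=Cm^{-1/2}$. Lemma A3 transfers its conclusions to $mV$. Since $D=(n/m)\,mV$ and $m\asymp n$, this proves the normal approximation and the bounds on $\sigma_J^2$. The upper bound on $\mu_J$ follows from Lemma A1.

For the lower bound on $\mu_J$, put $f(z)=\varphi(1+z)+z$. Then $f(0)=f'(0)=0$, and in the coordinates $\mathbf Z$,

$$U=m\{\operatorname{tr}f(\mathbf Z)-\operatorname{tr}\mathbf Z\},\qquad\nabla U=m\Pi\{f'(\mathbf Z)-\mathbf I\}.$$

The identity $\mathrm E_\nu\langle\nabla U,\mathbf Z\rangle=k$ and Lemma A3 give

$$\begin{aligned}
\mathrm E_\nu\operatorname{tr}\{\mathbf Zf'(\mathbf Z)\}&=k/m+O(e^{-m/4}),\\
\mathrm EV&=V(\mathbf I)+\mathrm E_\nu\operatorname{tr}f(\mathbf Z)+O(e^{-m/4}).
\end{aligned}\tag{A.4}$$

As $f''$ lies between two positive constants, $f(z)\ge czf'(z)$. Hence $\mathrm EV\ge ck/m$. This completes the proof of Theorem 2.1. □

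## A.3. Expansion of the first two moments

Let $\mathbf A_1,\dots,\mathbf A_k$ be an orthonormal basis of $\mathcal A$. Put $h=\min(k,p)/m$ and $\boldsymbol\Omega=\sum_a\mathbf A_a^2$, and define

$$b_1=\operatorname{tr}\boldsymbol\Omega^2,\qquad b_2=\sum_{a,b}\operatorname{tr}(\mathbf A_a\mathbf A_b)^2,\qquad b_3=\sum_{a,b,c}\{\operatorname{tr}(\mathbf A_a\mathbf A_b\mathbf A_c)\}^2,$$

$$b=\frac{b_3}3-\frac{b_1}2-\frac{b_2}4.$$

In $b_2$ the square is taken before the trace. The term $b$ is of the kind that appears in Bartlett corrections. What we need is a remainder that is uniform in the dimension.

**Lemma A5.** *The following statements hold.*

1. $\operatorname{Var}(2mV)=2k\{1+O(\sqrt h)\}$.
2. $\mathrm E(2mV)=k+2mV(\mathbf I)+2b/m+O(kh^{5/4})$.
3. $\|\Pi\mathbf I\|^2\le Chk/m$. *If $hk/m\le c$, then $V(\mathbf I)\le Chk/m$.*
4. $|b|\le Ckhm$ *and* $b\ge-kp/6-Ck$.

**Proof of Lemma A5**: We work under $\nu$ and omit the subscript. We also omit the exponentially small terms arising from Lemma A3, since they are absorbed by the stated remainders.

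By (F1) and the net used above, for each fixed $r$,

$$(\mathrm E\|\mathbf Z\|^r)^{1/r}\le C_r\sqrt{k/m},\qquad(\mathrm E\|\mathbf Z\|_{\rm op}^r)^{1/r}\le C_r\sqrt h.\tag{A.5}$$

The second bound uses the net when $p\le k$, and $\|\mathbf Z\|_{\rm op}\le\|\mathbf Z\|$ otherwise. The same bounds hold for $\mathbf Z_0=m^{-1/2}\sum_a\xi_a\mathbf A_a$, where the $\xi_a$ are independent standard normal variables.

On the whole real line,

$$f'(z)=z+O(z^2)=z-z^2+O(|z|^3),\qquad f(z)-\tfrac12zf'(z)=\tfrac16z^3-\tfrac14z^4+O(|z|^5).\tag{A.6}$$

Since $\mathrm E\nabla U=0$, we have $\Pi\mathbf I=\Pi\,\mathrm Ef'(\mathbf Z)$. Consequently

$$\|\Pi\mathbf I\|^2\le Chk/m,\qquad\mathrm E\|m^{-1}\nabla U-\mathbf Z\|^2\le Chk/m.\tag{A.7}$$

*Statement 1.* In the coordinates $\boldsymbol x$, the variable $\zeta$ of (A.3) satisfies

$$\nabla(U-\zeta/2)=\tfrac12(\nabla U-\nabla^2U\,\tilde{\boldsymbol x}).$$

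By (A.2), (A.5) and (A.7), this vector has second moment $O(hk)$. Hence $\operatorname{Var}(U-\zeta/2)=O(hk)$.

The same bounds give

$$\mathrm E\langle\nabla^2U\,\tilde{\boldsymbol x},\tilde{\boldsymbol x}\rangle=\mathrm E\langle\nabla U,\tilde{\boldsymbol x}\rangle+O(k\sqrt h)=k+O(k\sqrt h).$$

So $\operatorname{Var}\zeta=2k+O(k\sqrt h)$ by (A.3), and statement 1 follows.

*Statement 2.* By (A.4)–(A.6),

$$\mathrm E\operatorname{tr}f(\mathbf Z)=\frac k{2m}+\frac16\mathrm E\operatorname{tr}\mathbf Z^3-\frac14\mathrm E\operatorname{tr}\mathbf Z^4+O\Big(\frac kmh^{3/2}\Big).\tag{A.8}$$

The vector field $\Pi\mathbf Z^2$ has divergence $2\operatorname{tr}\boldsymbol\Omega\mathbf Z$, whose mean is negligible. Thus $\mathrm E\langle\nabla U,\mathbf Z^2\rangle$ is negligible too.

By (A.6), we may write

$$m^{-1}\nabla U=\mathbf Z-\Pi(\mathbf Z^2-\mathrm E\mathbf Z^2)+\mathbf R,\qquad\mathrm E\|\mathbf R\|^2\le Ch^2k/m.$$

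Since $\mathrm E\|\mathbf Z^2\|^2\le Chk/m$, it follows that

$$\mathrm E\operatorname{tr}\mathbf Z^3=\mathrm E\|\Pi(\mathbf Z^2-\mathrm E\mathbf Z^2)\|^2+O\Big(\frac kmh^{3/2}\Big).\tag{A.9}$$

By (F3) and (A.7), there is a coupling with

$$\mathrm E\|\mathbf Z-\mathbf Z_0\|^2\le Chk/m.\tag{A.10}$$

Use $\|\mathbf Z^2-\mathbf Z_0^2\|\le(\|\mathbf Z\|_{\rm op}+\|\mathbf Z_0\|_{\rm op})\|\mathbf Z-\mathbf Z_0\|$. After squaring, bound one factor $\|\mathbf Z-\mathbf Z_0\|$ by (A.10), and the remaining factors by (A.5). The Cauchy–Schwarz inequality gives

$$\mathrm E\|\mathbf Z^2-\mathbf Z_0^2\|^2\le Ch^{3/2}k/m.$$

We can therefore replace $\mathbf Z$ by $\mathbf Z_0$ in $\mathrm E\operatorname{tr}\mathbf Z^4$ and on the right side of (A.9), with error $O(h^{5/4}k/m)$. The Gaussian moments are

$$\mathrm E\operatorname{tr}\mathbf Z_0^4=\frac{2b_1+b_2}{m^2},\qquad\mathrm E\|\Pi(\mathbf Z_0^2-\mathrm E\mathbf Z_0^2)\|^2=\frac{2b_3}{m^2}.$$

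Substitution in (A.8) and (A.4) proves statement 2.

*Statement 3.* The first part is in (A.7). The inequality $z-\log(1+z)\ge z^2/\{2(1+|z|)\}$ gives, for $\mathbf I+\mathbf Z\in\mathcal F$,

$$\log\det(\mathbf I+\mathbf Z)\le\|\Pi\mathbf I\|\,\|\mathbf Z\|-\frac{\|\mathbf Z\|^2}{2(1+\|\mathbf Z\|)}.$$

If $\|\Pi\mathbf I\|\le1/4$, the right side is at most $\|\Pi\mathbf I\|^2$. Maximizing the left side proves the second part.

*Statement 4.* Extend the basis to an orthonormal basis $\{\mathbf E\}$ of all symmetric matrices. For symmetric $\mathbf X$,

$$\sum_{\mathbf E}\mathbf E\mathbf X\mathbf E=\tfrac12\{\mathbf X+(\operatorname{tr}\mathbf X)\mathbf I\}.\tag{A.11}$$

Hence $\boldsymbol\Omega\le\frac{p+1}2\mathbf I$. As $\operatorname{tr}\boldsymbol\Omega=k$, we get

$$b_1\le k\min\{k,(p+1)/2\}.$$

Let $q_{ij,rs}=\sum_a(\mathbf A_a)_{ij}(\mathbf A_a)_{rs}$. The sum of the squares of these numbers is $k$, and $b_2=\sum q_{ij,rs}\,q_{jr,si}$. Thus $|b_2|\le k$.

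Write $\mathbf X\circ\mathbf Y=(\mathbf X\mathbf Y+\mathbf Y\mathbf X)/2$. The trace of a product of three symmetric matrices does not depend on their order. Expanding $\mathbf A_a\circ\mathbf A_b$ in the full basis, we obtain

$$\frac{b_1+b_2}2=\sum_{a,b}\|\mathbf A_a\circ\mathbf A_b\|^2=b_3+b_3',\qquad b_3'=\sum_{a,b}\sum_{\mathbf E\perp\mathcal A}\{\operatorname{tr}(\mathbf A_a\mathbf A_b\mathbf E)\}^2.$$

In particular $0\le b_3\le(b_1+b_2)/2$, which proves the bound on $|b|$.

Bessel's inequality, applied to the sum over the index $b$, and (A.11) give

$$b_3'\le\sum_a\sum_{\mathbf E\perp\mathcal A}\|\mathbf A_a\circ\mathbf E\|^2=\frac{k(p+2)+\|\Pi\mathbf I\|^2}4-\frac{b_1+b_2}2.$$

Therefore $b_3\ge b_1-kp/4-Ck$. It follows that

$$b\ge-\frac{b_1}6-\frac{kp}{12}-Ck\ge-\frac{kp}6-Ck.\qquad\square$$

## A.4. Proof of Theorem 2.2

Our estimates are uniform in $\mathcal F$, so it suffices to consider an arbitrary sequence of such sets. Passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$.

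Suppose that $\sqrt k\,h\to0$. Then $h\to0$. Also $hk/m\to0$, because $\sqrt k\le Cm$. Lemma A5 gives

$$\mathrm E(2mV)=k+O(kh)=k+o(\sqrt k),\qquad\operatorname{Var}(2mV)=2k\{1+o(1)\}.$$

If $k\to\infty$, Theorem 2.1 implies $2mV\simeq\chi_k^2$.

If $k$ is constant, we use Lemma A3 and the identity

$$2\{U+mV(\mathbf I)\}=2mV(\mathbf I)-2m\langle\Pi\mathbf I,\mathbf Z\rangle+2m\operatorname{tr}f(\mathbf Z).$$

By (A.5), (A.10) and statement 3 of Lemma A5, the right side differs from $m\|\mathbf Z_0\|^2$ by $O(k\sqrt h)$ in $L^1$. Since $m\|\mathbf Z_0\|^2$ has the $\chi^2_k$ distribution, again $2mV\simeq\chi_k^2$.

Multiplying a $\chi^2_k$ variable by $1+\delta$, with $\delta\ge0$, changes its distribution function by $O(\delta\sqrt k)$. As $(n-p)D/n=(2m+1)V$ and $\sqrt k/m\to0$, sufficiency follows.

For necessity, suppose that the missing pairs share a variable, so that $k<p$. Suppose also that $k^{3/2}/n\ge\delta>0$ along a subsequence. Then $k\to\infty$. By (3.1) and $\psi'(x)\le1/(x-1)$,

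$$(2m+1)\,\mathrm EV\le(2m+1)\log\Big(1+\frac k{2m}\Big)\le k-\frac{ck^2}m\le k-c\delta\sqrt k.$$

By Theorem 2.1, $\liminf\Pr\{(n-p)D/n\le k\}>1/2$. But $\Pr(\chi^2_k\le k)\to1/2$, so the approximation fails. □

## A.5. Proof of Theorem 2.3

Statements 2 and 4 of Lemma A5, together with $V(\mathbf I)\ge0$, give

$$\frac{\mu_J}k\ge\Big(1+\frac{p+1}{2m}\Big)\left\{1-\frac p{3m}-\frac Cm-C\Big(\frac pm\Big)^{5/4}\right\}.$$

Since $1/2-1/3=1/6$ and $6m\le3n$, this proves (2.4).

If $p\sqrt k/n\to0$, then Theorem 2.2 applies and $\sqrt k\{n/(n-p)-1\}\to0$. Hence $D\simeq\chi^2_k$.

Conversely, suppose that $p\sqrt k/n\ge\delta>0$ along a subsequence. We may assume that $p/n\to c_0\in[0,1)$, and that $k$ is constant or tends to infinity.

If $k$ is constant, then $c_0>0$. By Theorem 2.2, $D$ converges in distribution to $\chi^2_k/(1-c_0)$, so the approximation fails.

Now let $k\to\infty$, which forces $p\to\infty$. If $c_0=0$, then (2.4) gives

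$$\mu_J-k\ge\frac{kp}{4n}\ge\frac\delta4\sqrt k$$

for large $n$. If $c_0>0$, then $k=o(n)$ by assumption, so $h\to0$. Lemma A5 then gives $\mu_J\ge k\{1-o(1)\}/(1-c_0)$.

In both cases $(\mu_J-k)/\sigma_J$ is bounded below by a positive constant, uniformly in $\widehat{\boldsymbol\Sigma}_J$. Theorem 2.1 yields $\limsup\Pr(D\le k)<1/2$, whereas $\Pr(\chi^2_k\le k)\to1/2$. Thus $D\simeq\chi^2_k$ fails. □
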